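\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{defi}[lemma]{Definition}
\numberwithin{equation}{section}

\newcommand{\ez}{\mathbb E}
\newcommand{\pz}{\mathbb P}
\newcommand{\rz}{\mathbb R}
\newcommand{\zz}{\mathbb Z}
\newcommand{\cz}{\mathbb C}
\newcommand{\tz}{\mathbb T}
\newcommand{\ii}{\mathfrak i}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Stable blind Fourier sampling at the Landau rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider smooth signals on the unit cube that vanish outside an unknown, arbitrary set of measure $\gamma$. First, we show that random samples of the Fourier transform determine such a signal, with almost Lipschitz stability, at every density above the Landau rate $\gamma$. Any density above $2\gamma$ serves all signals at once. For Gevrey smoothness both constants are optimal among all linear measurements. Second, we prove the finite dimensional statement behind this result. A random Fourier matrix whose number of rows exceeds $k$ by any fixed factor has quasi-polynomial condition number on every set of $k$ columns, when $k$ is proportional to the total number of columns. No logarithmic oversampling is needed.
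\end{abstract}

\maketitle

\section{Introduction}

Junge and Lee \cite[Section~5]{JL} proposed an infinite dimensional sparsity model for Fourier imaging. A signal in this model is smooth and vanishes outside a set of Lebesgue measure $\gamma$, about which nothing else is known. They proved a restricted isometry property (RIP) for the model, with logarithmic oversampling, and asked for its optimal sample rate. The natural benchmark is the theorem of Landau \cite{Landau}: even if the set is known, stable sampling of the Fourier transform requires density $\gamma$. In this paper we show that random Fourier samples attain this density when the set is unknown, in every dimension $d$, provided that the signal is sufficiently smooth. We present the result in three forms.

\subsection{The optimal sample rate for smooth and sparse signals}

Let $\Omega=[0,1]^d$. We extend $f\in L_2(\Omega)$ by zero and write $\hat f(\xi)=\int f(x)e^{-2\pi\ii x\cdot\xi}dx$. Fix $\rho>0$ and $0<\alpha<1$, and define
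\[
\|f\|_{\rho,\alpha}^2=\int_{\rz^d}|\hat f(\xi)|^2e^{2(\|\xi\|_\infty/\rho)^\alpha}d\xi,
\qquad
K=\{f\in L_2(\Omega) : |\{f\ne0\}|\le\gamma,\ \|f\|_{\rho,\alpha}\le1\}.
\]
This is the model of \cite{JL} with a Gevrey norm in place of the bound on the first derivative. The set $\{f\neq0\}$ may have infinitely many components and may be dense in $\Omega$.

Let $Q_R=[-R,R)^d$. For $f\in K$, the part of $\hat f$ outside $Q_{R_\eps}$ has norm at most $\eps$, where $R_\eps=\rho\ln^{1/\alpha}(1/\eps)$. Thus $\mathcal N(\eps)=(2R_\eps)^d$ is the Nyquist number of samples at accuracy $\eps$. Let $m_*(\eps)$ be the least number of linear functionals such that any $f,g\in K$ on which they agree satisfy $\|f-g\|_{L_2}\le\eps$.

We sample on a Poisson process $\Lambda\subset\rz^d$ of intensity $p\in(0,1)$. Almost surely, $\Lambda_\eps=\Lambda\cap Q_{\lceil R_\eps\rceil}$ has $(p+o(1))\mathcal N(\eps)$ points. The recovery guarantee takes the form
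\begin{equation}\label{eq:lip}
\|\hat f-\hat g\|_{\ell_2(\Lambda_\eps)}\le\eps
\quad\Longrightarrow\quad
\|f-g\|_{L_2}\le\eps\exp\big(C(\ln\ln\eps^{-1})^{1+1/d}\big).
\end{equation}
The last expression is $\eps^{1-o(1)}$.

\begin{theorem}\label{thm:rate}
Let $0<\gamma<1/2$. Then
\[
\lim_{\eps\to0}\frac{m_*(\eps)}{\mathcal N(\eps)}=2\gamma .
\]
Moreover, the following hold with $C=C(d,p,\gamma,\rho,\alpha)$.
\begin{enumerate}
\item[i)] If $p>2\gamma$, then almost surely \eqref{eq:lip} holds for all sufficiently small $\eps$, simultaneously for all $f,g\in K$.
\item[ii)] If $p>\gamma$ and $f\in K$ is fixed, then almost surely \eqref{eq:lip} holds for all sufficiently small $\eps$, simultaneously for all $g\in K$.
\end{enumerate}
Assertion i) fails for $p<2\gamma$, and assertion ii) fails for $p<\gamma$ and $f=0$.
\end{theorem}

Thus, for a given signal, ignorance of the support does not increase the asymptotic sample rate. Any member of $K$ that fits the noisy data recovers the signal almost at the noise level.

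\subsection{A sampling inequality for arbitrary supports}

Theorem~\ref{thm:rate} follows from an inequality that holds for all square integrable functions.

\begin{theorem}\label{thm:inf}
Let $0<\gamma<p<1$ and fix $f\in L_2(\Omega)$. Almost surely there exists $R_0$ such that
\begin{equation}\label{eq:inf}
\|f-g\|_{L_2}\le e^{C(\ln R)^{1+1/d}}
\Big(\|\hat f-\hat g\|_{\ell_2(\Lambda\cap Q_R)}+\|g\|_{L_2(\Omega\setminus S)}+\|\hat f-\hat g\|_{L_2(\rz^d\setminus Q_R)}\Big)
\end{equation}
holds for all integers $R\ge R_0$, all $g\in L_2(\Omega)$, and all measurable $S\subset\Omega$ with $|S|\le\gamma$. Here $C=C(d,p,\gamma)$.
\end{theorem}

The three terms measure noise, lack of sparsity, and lack of smoothness. Neither $C$ nor $R_0$ depends on $S$.

This uniformity is the difference from earlier work. The rates $\gamma$ and $2\gamma$ are familiar from spectrum-blind sampling \cite{FB,ME}, where the support consists of a bounded number of intervals. Olevskii and Ulanovskii \cite{OU} and Matei and Meyer \cite{MM} constructed sets of density $p$ that are stable sampling sets for every compact $S$ with $|S|<p$. Their constants depend on $S$, and the corresponding statement for open sets is false \cite{OU}. Bertolini, Florit-Simon, Liehr, and Taylor \cite{BFLT} recently obtained universal uniqueness sets for measurable supports. Uniqueness alone does not say how many samples a given accuracy requires, or how much noise they tolerate. Theorem~\ref{thm:inf} answers both questions.

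\subsection{Random Fourier matrices without logarithmic oversampling}

Let $\mathcal A=\{0,\dots,N-1\}^d$, let $t_1,\dots,t_m$ be independent and uniform on $[0,1)^d$, and put
\[
A=\frac1{\sqrt m}\big(e^{2\pi\ii a\cdot t_j}\big)_{1\le j\le m,\ a\in\mathcal A}.
\]
Let $\Sigma_k\subset\cz^{\mathcal A}$ be the set of vectors with at most $k$ nonzero entries.

\begin{theorem}\label{thm:fin}
Let $0<\gamma<p<1$. There exist $C$ and $N_0$, depending only on $d,p,\gamma$, with the following property. Let $N\ge N_0$, $k=\lfloor\gamma N^d\rfloor$, $pN^d\le m\le N^d$, and fix $x_0\in\cz^{\mathcal A}$. Then, with probability at least $1-N^{-2}$,
\begin{equation}\label{eq:fin}
\|x\|_2\le e^{C(\ln N)^{1+1/d}}\big(\|Ax\|_2+\dist(x,\Sigma_k+\cz x_0)\big),\qquad\forall x\in\cz^{\mathcal A}.
\end{equation}
In particular, every $m$-by-$k$ submatrix of $A$ has smallest singular value at least $\exp(-C(\ln N)^{1+1/d})$.
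\end{theorem}

The ratio $m/k$ may be arbitrarily close to $1$, which is the limit set by linear algebra. By comparison, the RIP theorems for Fourier matrices \cite{CT,RV,Rauhut,DT} require at least of order $k\ln k$ rows. So does the recent bound of Burstein, Iosevich, and Krause \cite{BIK}, which is of order $k\ln(2k)\ln(2en/k)$ for $n$ columns. When $k$ is proportional to the number of columns, these bounds exceed the Nyquist number. At the other extreme, Prony's method needs no oversampling, but the blocks of the discrete Fourier matrix that it uses are exponentially ill-conditioned \cite{Barnett}. We know of no earlier subexponential bound at the rate $m=(1+\eps)k$ that is uniform over the supports.

\begin{rem}
Some loss in \eqref{eq:fin} is necessary. By Proposition~\ref{prop:hole}, the best exponent of $\ln N$ lies between $1/d$ and $1+1/d$, and we do not determine it. We also do not settle the question of \cite{JL} in its literal form, with one derivative and constant distortion. Our frequencies are real rather than integer, our constants depend on $p$ and $\gamma$, and we give no efficient decoder.
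\end{rem}

\subsection{Organization}

Section~\ref{sec:fin} proves Theorem~\ref{thm:fin}. A union bound over the supports cannot work, because a polynomial can be concentrated on a region that contains very few samples. We therefore localize the whole argument to a region $U$ chosen according to the polynomial. If $U$ has volume $D$, then the choice of $U$ and the unknown support each cost only $e^{O(D)}$, while the samples in $U$ supply a probability $\beta^{cD}$ with $\beta$ as small as we please. Section~\ref{sec:inf} passes to functions and proves Theorems~\ref{thm:inf} and~\ref{thm:rate}.

\subsection{Notation}

We write $|\cdot|$ for Lebesgue measure and $\#$ for cardinality. The Hilbert--Schmidt norm is $\|\cdot\|_{S_2}$, and distances are taken in the Hilbert space norm. The constants $c,C,C_1,\dots$ may depend on the fixed parameters $d,p,\gamma$, and in Section~\ref{sec:opt} also on the other parameters fixed there. They may change from line to line. Events defined by the existence of a polynomial are projections of Borel sets, and hence are measurable in the completed probability space.

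\section{Sampling sparse trigonometric polynomials}\label{sec:fin}

We rescale so that the Nyquist density is one. Let $\tz=(\rz/N\zz)^d$ with Lebesgue measure, and let $\mathcal P\subset L_2(\tz)$ be spanned by the orthonormal functions
\[
\psi_a(\xi)=N^{-d/2}e^{2\pi\ii a\cdot\xi/N},\qquad a\in\mathcal A .
\]
In this section $\|F\|$ is the norm of $L_2(\tz)$. For $S\subset\mathcal A$, let $P_S$ be the orthogonal projection onto the span of $(\psi_a)_{a\in S}$. Fix $F_0\in\mathcal P$, let $k=\lfloor\gamma N^d\rfloor$, and define
\[
\sigma(F)=\min\{\|P_{S^c}(F-zF_0)\| : \#S=k,\ z\in\cz\}.
\]
Divide $\tz$ into a grid of congruent cubes $\Delta_j$, called cells, with side $w$ and volume $W=w^d$. We first treat samples that are evenly distributed among the cells.

\begin{theorem}\label{thm:cells}
Let $0<\gamma<p<1$. There exist $\kappa\geq1$ and $N_0$, depending only on $d,p,\gamma$, with the following property. Let $N\ge N_0$, $W\ge\ln N$, and $L=\kappa w$. Let $X$ consist of $r=\lceil pW\rceil$ uniform random points in each cell, all independent. Then, with probability at least $1-N^{-3}$,
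\begin{equation}\label{eq:cells}
\|F\|\le N^{2dL}\Big(\max_{\la\in X}|F(\la)|+\sigma(F)\Big),\qquad\forall F\in\mathcal P .
\end{equation}
\end{theorem}

The proof uses four lemmas. Fix $\eta\in(0,1/10)$ so small that
\begin{equation}\label{eq:eta}
\frac{e^{\eta}(\gamma+\eta)}{1-2\eta}\le(1-4\eta)p,
\end{equation}
and put $\delta=e^{-\eta L}$. We will choose a small number $\beta$, then $\kappa$, and finally $N_0$. Since $L\ge w\ge(\ln N)^{1/d}$, we may assume throughout that $L\geq w\ge1$ and $r\le W$, and that $\delta^{1/3}\sqrt W$ is as small as needed.

\subsection{The dominant level of a polynomial}

For $F\in\mathcal P$, let $\mu_j=\sup_{\Delta_j}|F|$.

\begin{defi}
Let $n\ge1$. We call $F$ \emph{$n$-balanced} if exactly $n$ cells satisfy $\mu_j\ge1$ and
\begin{equation}\label{eq:bal}
\#\{j:\mu_j\ge s\}\le ns^{-1/L},\qquad\forall s>0 .
\end{equation}
In this case we write
\[
D=nW,\qquad J(F)=\{j:\mu_j\ge\delta\},\qquad U=\bigcup_{j\in J(F)}\Delta_j .
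\]
\end{defi}

Lowering the threshold from $1$ to $\delta$ adds few cells, and outside these cells $F$ is very small.

\begin{lemma}\label{lem:level}
Every nonzero $F\in\mathcal P$ has a positive multiple that is $n$-balanced for some $n$. If $F$ is $n$-balanced, then
\[
\#J(F)\le e^\eta n,\qquad \|F\|\le N^{d(L+1/2)},\qquad \int_{\tz\setminus U}|F|^2\le4\delta^2D .
\]
\end{lemma}

\begin{proof}
Order the cells so that $\mu_1\ge\mu_2\ge\cdots$. Let $n$ maximize $j\mu_j^{1/L}$, and scale $F$ so that $\mu_n=1$. If $\mu_j\ge s$, then $js^{1/L}\le j\mu_j^{1/L}\le n$. This proves \eqref{eq:bal}, and the case $s=1$ shows that exactly $n$ cells have $\mu_j\ge1$.

Now let $F$ be $n$-balanced. Taking $s=\delta$ in \eqref{eq:bal} gives the first estimate. Taking $s=\max_j\mu_j$ gives $\max_j\mu_j\le n^L\le N^{dL}$, which implies the second. The third follows from
\[
\sum_{\mu_j<\delta}\mu_j^2\le\int_0^\delta2s\cdot ns^{-1/L}\,ds=\frac{2e^\eta}{2-1/L}\,n\delta^2\le4n\delta^2 .\qedhere
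\]
\end{proof}

Next we show that a balanced polynomial is rarely small on its $n$ dominant cells. The proof adapts the subharmonicity argument of Plancherel and P\'olya \cite{PP}.

\begin{lemma}\label{lem:spread}
For every $\beta\in(0,1)$ there exists $\kappa=\kappa(d,\eta,\beta)\ge1$ such that the following holds for $L=\kappa w$. If $F$ is $n$-balanced, then all but at most $\eta n$ of the cells with $\mu_j\ge1$ satisfy
\[
|\{\xi\in\Delta_j:|F(\xi)|\le\delta^{1/3}\}|\le\beta W .
\]
\end{lemma}

\begin{proof}
Regard $F$ as an entire function on $\cz^d$ and let $v=\ln(1+|F|^{2/L})$. This function is continuous and nonnegative. It is a convex increasing function of $\ln|F|$, and hence is subharmonic in each variable. By \eqref{eq:bal},
\begin{equation}\label{eq:vint}
\int_\tz v\le W\int_0^\infty\#\{j:\mu_j^{2/L}\ge t\}\frac{dt}{1+t}\le D\int_0^\infty\frac{dt}{\sqrt t\,(1+t)}=\pi D .
\end{equation}
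We claim that
\begin{equation}\label{eq:vshift}
\int_\tz v(\xi+\ii y)\,d\xi\le e^{4\pi\|y\|_1/L}\int_\tz v,\qquad\forall y\in\rz^d .
\end{equation}
Shifting one coordinate at a time reduces the claim to $d=1$. Then $F(\xi)=q(e^{2\pi\ii\xi/N})$ for a polynomial $q$ of degree less than $N$. For $y\ge0$ the claim holds because the circular means of $\ln(1+|q|^{2/L})$ increase with the radius. For $y<0$, apply this fact to $\tilde q(z)=z^{N-1}q(1/z)$. On the circle $|z|=e^{2\pi|y|/N}$ we have $|q(z)|\le e^{2\pi|y|}|\tilde q(1/z)|$, and the claim follows from $\ln(1+ut)\le u\ln(1+t)$ for $u\ge1$ and $t\geq0$.

Let $v^*(\xi)$ be the supremum of $v$ over the cell that contains $\xi$, and let $s=\sqrt\kappa\,w$. If $\xi'$ lies in this cell, then the polydisc of radius $s$ about $\xi'$ is contained in the polydisc of radius $s+w$ about $\xi$. The sub-mean value property and $v\ge0$ show that $v^*(\xi)$ is at most $(1+w/s)^{2d}$ times the average of $v$ over the larger polydisc. Integrating in $\xi$ and using \eqref{eq:vshift}, we obtain
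\[
\int_\tz v^*\le(1+w/s)^{2d}e^{4\pi d(s+w)/L}\int_\tz v\le e^{28d/\sqrt\kappa}\int_\tz v .
\]
By \eqref{eq:vint}, the nonnegative function $v^*-v$ has integral at most $(e^{28d/\sqrt\kappa}-1)\pi D$.

If $\xi$ lies in a cell with $\mu_j\ge1$ and $|F(\xi)|\le\delta^{1/3}$, then
\[
v^*(\xi)-v(\xi)\ge\ln2-\ln(1+e^{-2\eta/3})>0 .
\]
For large $\kappa$, the set of such $\xi$ therefore has measure at most $\eta\beta D$. At most $\eta n$ cells can contain more than $\beta W$ of it.
\end{proof}

\subsection{Subspaces that do not depend on the support}

Fix a nonempty set $J$ of cells with union $U$. Define $\Pi:\mathcal P\to\mathcal P$ by $\langle G,\Pi F\rangle=\int_U\overline GF$. Then
\begin{equation}\label{eq:Pi}
0\le\Pi\le\Id,\qquad\|\Pi\psi_a\|^2\le\langle\psi_a,\Pi\psi_a\rangle=|U|/N^d .
\end{equation}
Landau's trace argument \cite{Landau} shows that the polynomials with a given support $S$ that are concentrated on $U$ lie near a space of dimension about $\gamma|U|$. We construct such a space from a random list of only $O(|U|)$ indices, which is required to avoid $S$.

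Let $M=\lceil4|U|/\eta^2\rceil$. For $\mathbf a=(a_1,\dots,a_M)\in\mathcal A^M$, define $E:\mathcal P\to\cz^M$ by
\[
EF=\Big(\frac{N^d-k}{M}\Big)^{1/2}\big(\langle\psi_{a_i},F\rangle\big)_{1\le i\le M}.
\]
Let $\Theta$ be the orthogonal projection of $\cz^M$ onto $(EF_0)^\perp$, and put
\[
B=\Pi(\Id-E^*\Theta E)\Pi .
\]
Let $V(J,\mathbf a)$ be the span of the eigenvectors of $B$ with eigenvalue greater than $1-\eta$. This space depends neither on the samples nor on a support.

\begin{lemma}\label{lem:space}
Suppose that $F$ is $n$-balanced, $J(F)=J$, and $\sigma(F)\le\delta$. If $N$ is large, then at least a fraction $\frac12(1-\gamma)^M$ of all $\mathbf a\in\mathcal A^M$ satisfy
\[
\dim V(J,\mathbf a)\le(1-3\eta)rn
\qquad\text{and}\qquad
\dist(F,V(J,\mathbf a))^2\le44\,\delta^2D/\eta .
\]
\end{lemma}

\begin{proof}
Choose $S$ and $z$ with $\#S=k$ and $\|P_{S^c}(F-zF_0)\|\le\delta$. At least a fraction $(1-\gamma)^M$ of the lists lie in $(S^c)^M$. Let $\mathbf a$ be uniform on $(S^c)^M$, so that $\ez E^*E=P_{S^c}$. It suffices to prove each estimate with probability at least $3/4$.

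\emph{Dimension.} Let $B_0=\Pi(\Id-E^*E)\Pi$. Its mean $\bar B=\Pi P_S\Pi$ is positive semidefinite, and $\tr\bar B\le\gamma|U|$ by \eqref{eq:Pi}. By independence and \eqref{eq:Pi},
\[
\ez\|B_0-\bar B\|_{S_2}^2\le\frac{N^{2d}}M\max_a\|\Pi\psi_a\|^4\le\frac{|U|^2}M\le\frac{\eta^2|U|}4 .
\]
Thus $\|B_0-\bar B\|_{S_2}\le\eta|U|^{1/2}$ with probability at least $3/4$. Suppose that this holds, and that $B_0$ has $\ell$ eigenvalues greater than $1-\eta$. Taking the trace of $B_0$ against the corresponding spectral projection gives
\[
(1-\eta)\ell\le\gamma|U|+\eta\sqrt{\ell|U|}\le(\gamma+\eta)|U|+\eta\ell .
\]
Since $|U|\le e^\eta D$, we get $\ell\le(1-4\eta)pD$ from \eqref{eq:eta}. The operator $B-B_0$ has rank at most one, and $\eta pD\ge\eta p\ln N\ge1$. Hence
\[
\dim V(J,\mathbf a)\le\ell+1\le(1-3\eta)pD\le(1-3\eta)rn .
\]

\emph{Distance.} Lemma~\ref{lem:level} gives $\langle F,(\Id-\Pi)F\rangle\le4\delta^2D$. Since $0\le\Pi\le\Id$, it follows that
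\[
\|F-\Pi F\|\le2\delta\sqrt D,\qquad\langle F,(\Id-\Pi^2)F\rangle\le8\delta^2D .
\]
Since $\Theta EF_0=0$, we have
\[
\ez\|\Theta E\Pi F\|_2^2\le\ez\|E(\Pi F-zF_0)\|_2^2=\|P_{S^c}(\Pi F-zF_0)\|^2\le(2\delta\sqrt D+\delta)^2\le9\delta^2D .
\]
So $\|\Theta E\Pi F\|_2^2\le36\delta^2D$ with probability at least $3/4$. The operator
\[
\Id-B=(\Id-\Pi^2)+\Pi E^*\Theta E\Pi
\]
is positive semidefinite, and it is at least $\eta\,\Id$ on its invariant subspace $V(J,\mathbf a)^\perp$. Therefore $\eta\dist(F,V(J,\mathbf a))^2\le\langle F,(\Id-B)F\rangle\le44\delta^2D$.
\end{proof}

\subsection{Sampling a fixed subspace}

A balanced polynomial can have very large norm, so a net in $V(J,\mathbf a)$ would be too large. We use instead a compression argument in the style of Littlestone and Warmuth \cite{LW}. Its input is the restricted invertibility theorem of Bourgain and Tzafriri \cite[Theorem~1.2]{BT}, for complex scalars. That theorem provides a numerical constant $c_0>0$ with the following property. If $T$ maps $\ell_2^h$ linearly into a Hilbert space and $\|Te_i\|=1$ for all $i$, then there is $I\subset\{1,\dots,h\}$ with $\#I\ge c_0h/\|T\|^2$ such that $\|Ty\|\ge c_0\|y\|_2$ for all $y$ supported on $I$.

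\begin{lemma}\label{lem:fixed}
There exists $c_\eta>0$, depending only on $\eta$, with the following property. Let $\la_1,\dots,\la_u$ be independent random points of $\tz$ with laws $\nu_1,\dots,\nu_u$. Let $V\subset\mathcal P$ be a subspace with $\dim V\le(1-\eta)u$. For $s>0$ and $0<\beta<1$, let
\[
V_{s,\beta}=\{G\in V:\nu_i(\{|G|\le s\})\le\beta\ \text{ for all } i\}.
\]
Then
\[
\pz\Big(\exists\,G\in V_{s,\beta}:\max_{i}|G(\la_i)|\le c_\eta s\Big)\le4^u\beta^{c_\eta u}.
\]
\end{lemma}

\begin{proof}
We first show that for every realization of the points there exists $I\subset\{1,\dots,u\}$ with
\begin{equation}\label{eq:BT}
\#I\ge c_1u,\qquad\sum_{i\in I}|G(\la_i)|^2\le C_1\sum_{i\notin I}|G(\la_i)|^2,\quad\forall G\in V,
\end{equation}
where $c_1=c_0\eta^2/4$ and $C_1=2/(c_0^2\eta)$. Let $Y=\{(G(\la_i))_{i\leq u}:G\in V\}$, and let $P$ be the orthogonal projection of $\cz^u$ onto $Y^\perp$. Since $\tr P\ge\eta u$, at least $\eta u/2$ indices satisfy $\|Pe_i\|_2^2\ge\eta/2$. On these indices define $Te_i=Pe_i/\|Pe_i\|_2$, so that $\|T\|^2\le2/\eta$. Restricted invertibility gives $I$ with $\#I\ge c_1u$ and $\|y\|_2^2\le C_1\|Py\|_2^2$ for all $y$ supported on $I$. For $y\in Y$ we have $P(y1_I)=-P(y1_{I^c})$, and \eqref{eq:BT} follows.

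Now fix $I$ with $\#I\ge c_1u$. We bound the probability that the event in the lemma and \eqref{eq:BT} both occur. Fix the points $(\la_i)_{i\notin I}$. We may assume that some $G_*\in V_{s,\beta}$ satisfies $|G_*(\la_i)|\le c_\eta s$ for all $i\notin I$, for otherwise the event is impossible. Choose one such $G_*$ without reference to $(\la_i)_{i\in I}$. If $c_\eta^2\le c_1/(2C_1)$, then \eqref{eq:BT} implies
\[
\sum_{i\in I}|G_*(\la_i)|^2\le C_1uc_\eta^2s^2\le s^2\,\#I/2 .
\]
Hence $|G_*(\la_i)|\le s$ for at least half of the indices $i\in I$. By independence, this has probability at most $2^u\beta^{c_1u/2}$. Take also $c_\eta\le c_1/2$, apply Fubini's theorem, and sum over the at most $2^u$ sets $I$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:cells} and~\ref{thm:fin}}

We replace the union over supports by an average over the lists $\mathbf a$. Karger \cite{Karger} used this kind of averaging to count minimum cuts.

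\begin{proof}[Proof of Theorem~\ref{thm:cells}]
Choose $\beta\in(0,1)$ so small that
\begin{equation}\label{eq:beta}
16\,e^{2d}(1-\gamma)^{-5/\eta^2}\beta^{c_\eta p/2}\le e^{-4},
\end{equation}
and take $\kappa$ from Lemma~\ref{lem:spread}.

Suppose that \eqref{eq:cells} fails for $F$. By homogeneity and Lemma~\ref{lem:level}, we may assume that $F$ is $n$-balanced. Then
\begin{equation}\label{eq:small}
\max_{\la\in X}|F(\la)|+\sigma(F)\le\delta,
\end{equation}
because the left side is less than $N^{-d(L-1/2)}\le e^{-L/2}$. For $n\geq1$ and a set $J$ of cells with $n\le\#J\le e^\eta n$, let $\mathcal E_{n,J}$ be the event that some $n$-balanced $F$ with $J(F)=J$ satisfies \eqref{eq:small}. It suffices to bound the sum of the probabilities of these events.

Suppose that $F$ witnesses $\mathcal E_{n,J}$, and let $\mathbf a$ be one of the lists provided by Lemma~\ref{lem:space}. Write $F=G+H$, where $G$ is the orthogonal projection of $F$ onto $V(J,\mathbf a)$. Apply the sub-mean value property to $|H|^2$ on polydiscs of radius one. The sets $\Delta_j+[-1,1]^d$ cover almost every point at most $3^d$ times, so Parseval's identity gives
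\[
\sum_j\sup_{\Delta_j}|H|^2\le\Big(\frac3\pi\Big)^d\int_{[-1,1]^d}\int_\tz|H(\xi+\ii y)|^2\,d\xi\,dy\le C\|H\|^2\le C\delta^2nW .
\]
Hence, on all but at most $\eta n$ cells,
\[
\sup_{\Delta_j}|H|\le C\delta\sqrt W\le\delta^{2/3}/2 .
\]
For large $N$ we have $\delta+\delta^{2/3}/2\le c_\eta\delta^{1/2}$ and $\delta^{1/2}+\delta^{2/3}/2\le\delta^{1/3}$. Combining the last estimate with \eqref{eq:small} and Lemma~\ref{lem:spread}, we find $J'\subset J$ with $(1-2\eta)n\le\#J'\le n$ such that
\begin{enumerate}
\item[a)] $|G(\la)|\le c_\eta\delta^{1/2}$ at every sample in the cells of $J'$;
\item[b)] $|\{\xi\in\Delta_j:|G(\xi)|\le\delta^{1/2}\}|\le\beta W$ for every $j\in J'$;
\item[c)] $\dim V(J,\mathbf a)\le(1-\eta)r\,\#J'$.
\end{enumerate}
Here c) follows from $1-3\eta\le(1-\eta)(1-2\eta)$.

For an arbitrary list $\mathbf a$, let $\mathcal F_{n,J,\mathbf a}$ be the event that a)--c) hold for some $G\in V(J,\mathbf a)$ and some $J'\subset J$ with $(1-2\eta)n\le\#J'\le n$. We have proved the pointwise inequality
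\begin{equation}\label{eq:avg}
1_{\mathcal E_{n,J}}\le2(1-\gamma)^{-M}\frac1{N^{dM}}\sum_{\mathbf a\in\mathcal A^M}1_{\mathcal F_{n,J,\mathbf a}} .
\end{equation}
There are at most $2^{2n}\le4^D$ choices of $J'$. For each of them, the number $u=r\,\#J'$ of samples lies between $pD/2$ and $D$. Lemma~\ref{lem:fixed} with $s=\delta^{1/2}$ therefore gives
\[
\pz(\mathcal F_{n,J,\mathbf a})\le16^D\beta^{c_\eta pD/2}.
\]
Moreover, $M\le5D/\eta^2$. For given $n$ there are at most $N^{2dn}\le e^{2dD}$ choices of $J$, because $W\ge\ln N$. Taking expectations in \eqref{eq:avg} and using \eqref{eq:beta}, we conclude that
\[
\sum_{n,J}\pz(\mathcal E_{n,J})\le2\sum_{n\ge1}e^{-4nW}\le2\sum_{n\ge1}N^{-4n}\le N^{-3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fin}]
Let $p_1=(\gamma+p)/2$, and let $C_1\ge1$ be a large constant. For large $N$ we can choose a grid with $C_1\ln N\le W\le2C_1\ln N$. The number of points $Nt_j$ in a given cell is binomial with mean at least $pW$. By Chernoff's bound, it is less than $p_1W$ with probability at most
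\[
\exp\big(-(1-p_1/p)^2pW/2\big)\le N^{-d-3}.
\]
Thus, with probability at least $1-N^{-3}$, every cell receives at least $r=\lceil p_1W\rceil$ points.

Condition on such an assignment of points to cells, and keep the first $r$ points in each cell. They are independent and uniform in their cells. Apply Theorem~\ref{thm:cells} with $p_1$ in place of $p$, taking for $F_0$ the polynomial with coefficient vector $x_0$. For $F=\sum_ax_a\psi_a$ we have
\[
\|F\|=\|x\|_2,\qquad\sigma(F)=\dist(x,\Sigma_k+\cz x_0),\qquad|F(Nt_j)|\le\|Ax\|_2 .
\]
Since $L\le\kappa(2C_1\ln N)^{1/d}$, inequality \eqref{eq:cells} gives \eqref{eq:fin}. The probability of failure is at most $2N^{-3}\le N^{-2}$.
\end{proof}

\subsection{Necessity of a loss}

A standard argument with an empty cube shows that $A$ does not satisfy the RIP in this regime.

\begin{prop}\label{prop:hole}
In the setting of Theorem~\ref{thm:fin}, with probability tending to one as $N\to\infty$, there exists a nonzero $x\in\Sigma_k$ with $\|Ax\|_2\le e^{-c(\ln N)^{1/d}}\|x\|_2$.
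\end{prop}

\begin{proof}
Divide $[0,1)^d$ into cubes of side $1/b$, where $b=\lceil(4m/\ln N)^{1/d}\rceil$. Each cube is empty with probability at least $N^{-1/2}$, and these events are pairwise negatively correlated. By the Chebyshev and Chernoff inequalities, with probability tending to one some cube is empty and no cube has more than $C\ln N$ points. Let $\tau$ be the center of an empty cube and let
\[
\Phi(t)=\prod_{i=1}^d\frac1{2b}\sum_{l=0}^{2b-1}e^{2\pi\ii l(t^{(i)}-\tau^{(i)})}.
\]
The $i$th factor has modulus at most $\min\{1,(4b\dist(t^{(i)}-\tau^{(i)},\zz))^{-1}\}$. Therefore $|\Phi(t_j)|\le1/2$ for all $j$, and $\sum_j|\Phi(t_j)|^2\le C\ln N$.

Let $q=\lfloor\gamma^{1/d}N/(2b)\rfloor\ge c(\ln N)^{1/d}$. The coefficient vector $x$ of $\Phi^q$ belongs to $\Sigma_k$. Its entries have absolute sum at least $\Phi(\tau)^q=1$, so $\|x\|_2^2\ge N^{-d}$. On the other hand, $\|Ax\|_2^2\le C4^{-q}m^{-1}\ln N$. The assertion follows.
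\end{proof}

\section{Sampling in infinite dimension}\label{sec:inf}

\subsection{From polynomials to functions}

A set of small measure can contain a whole grid. We therefore discretize on a randomly shifted grid, whose shift is used only in the proof.

\begin{proof}[Proof of Theorem~\ref{thm:inf}]
Fix $\gamma<\gamma_1<p_1<p$ and let $\zeta=(1-\gamma/\gamma_1)/5$. For an integer $R$, put $N=2R$ and $k=\lfloor\gamma_1N^d\rfloor$, and let $\theta$ be uniform on $[0,1/N)^d$. For $h\in L_2(\Omega)$ define
\[
h^\theta=\big(N^{-d/2}h(\theta+a/N)\big)_{a\in\mathcal A},
\qquad\text{so that}\qquad
\ez_\theta\|h^\theta\|_2^2=\|h\|_{L_2}^2 .
\]

\emph{The good event.} Write $\Lambda\cap Q_R=\{\la_1,\dots,\la_m\}$ in random order. Except with probability $2e^{-cN^d}$, we have $p_1N^d\le m\le N^d$. Given $m$, the points $t_j=-\la_j/N \bmod\zz^d$ are independent and uniform. Let $A$ be the corresponding matrix. Call $\theta$ admissible if \eqref{eq:fin} holds with the parameters $\gamma_1,p_1$ and with $x_0=f^\theta$. By Theorem~\ref{thm:fin}, Fubini's theorem, and Markov's inequality,
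\begin{equation}\label{eq:good}
p_1N^d\le m\le N^d\qquad\text{and}\qquad\pz_\theta(\theta\text{ is not admissible})\le\zeta
\end{equation}
hold except on an event of probability $2e^{-cN^d}+N^{-2}/\zeta$. By the Borel--Cantelli lemma, almost surely \eqref{eq:good} holds for all large $R$. This event does not involve $g$ or $S$. We fix such a realization and such an $R$.

\emph{Discretization.} Given $g$ and $S$, put
\[
h=g-f,\qquad Y=\|\hat h\|_{\ell_2(\Lambda\cap Q_R)},\qquad Z=\|g\|_{L_2(\Omega\setminus S)},\qquad T=\|\hat h\|_{L_2(\rz^d\setminus Q_R)},
\]
and
\[
H_\theta(\xi)=N^{-d/2}\sum_{a\in\mathcal A}h^\theta_a\,e^{-2\pi\ii(\theta+a/N)\cdot\xi}.
\]
Then $\|H_\theta\|_{L_2(Q_R)}=\|h^\theta\|_2$ and $\|Ah^\theta\|_2^2=(N^d/m)\sum_j|H_\theta(\la_j)|^2$. For fixed $\xi$, the Fourier coefficients of $\theta\mapsto H_\theta(\xi)$ are
\[
\ez_\theta H_\theta(\xi)e^{-2\pi\ii Nl\cdot\theta}=\hat h(\xi+Nl),\qquad l\in\zz^d .
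\]
Parseval's identity gives
\begin{equation}\label{eq:e1}
\ez_\theta\|H_\theta-\hat h\|_{L_2(Q_R)}^2=T^2
\end{equation}
and $\ez_\theta|H_\theta(\la_j)|^2=\sum_l|\hat h(\la_j+Nl)|^2$.

For fixed $j$, the points $\la_j+Nl$ with $l\ne0$ lie in distinct integer unit cubes outside $Q_R$. On a unit cube $I$ we have the Sobolev interpolation inequality $\sup_I|\phi|^2\le C\|\phi\|_{L_2(I)}\|\phi\|_{H^d(I)}$ \cite[Theorem~5.8]{AF}. Also, $\|\hat h\|_{H^d(\rz^d)}\le C\|h\|_{L_2}$ because $h$ is supported in $\Omega$. By the Cauchy--Schwarz inequality, $\sum_{l\ne0}|\hat h(\la_j+Nl)|^2\le CT\|h\|_{L_2}$. Hence
\begin{equation}\label{eq:e2}
\ez_\theta\|Ah^\theta\|_2^2\le C\big(Y^2+N^dT\|h\|_{L_2}\big).
\end{equation}
Finally,
\begin{equation}\label{eq:e3}
\ez_\theta\|(g1_{\Omega\setminus S})^\theta\|_2^2=Z^2 .
\end{equation}

\emph{Choice of the shift.} The mean number of indices $a$ with $\theta+a/N\in S$ is at most $\gamma N^d$. Thus $(g1_S)^\theta\in\Sigma_k$ with probability at least $1-\gamma/\gamma_1=5\zeta$. Each of the three random variables in \eqref{eq:e1}--\eqref{eq:e3} exceeds $\zeta^{-1}$ times its mean with probability at most $\zeta$. By \eqref{eq:good}, we can choose an admissible $\theta$ for which none of them does and $(g1_S)^\theta\in\Sigma_k$. For this $\theta$ we have $\dist(h^\theta,\Sigma_k+\cz f^\theta)\le CZ$. Let $\Gamma$ denote the exponential factor in \eqref{eq:fin}. Then
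\begin{align*}
\|h\|_{L_2}&\le T+\|\hat h-H_\theta\|_{L_2(Q_R)}+\|h^\theta\|_2\\
&\le C\Gamma\Big(Y+Z+T+\sqrt{N^dT\|h\|_{L_2}}\Big)\\
&\le CN^d\Gamma^2(Y+Z+T)+\tfrac12\|h\|_{L_2}.
\end{align*}
This proves \eqref{eq:inf} after enlarging $C$.
\end{proof}

\subsection{The optimal sample rate}\label{sec:opt}

The lower bounds in Theorem~\ref{thm:rate} come from counting dimensions.

\begin{lemma}\label{lem:lower}
Let $0<\gamma<1/2$ and $0<q<2\gamma$. There exists $\tau>0$ such that the following holds for all small $\eps$. For any family of at most $q\,\mathcal N(\eps)$ linear functionals, there exist $f,g\in K$ on which they agree and such that $\|f-g\|_{L_2}\ge\eps^{1-\tau}$. If $q<\gamma$, then one may take $f=0$.
\end{lemma}

\begin{proof}
Choose $\gamma'<\gamma$ and $0<s<1$ with $2\gamma's^d>q$. Take disjoint axis-parallel boxes $B_1,B_2\subset\Omega$ of volume $\gamma$, and closed axis-parallel boxes $B_i'$ of volume $\gamma'$ in their interiors. Since $\alpha<1$, there are Gevrey cutoff functions $\chi_i$ supported in $B_i$, equal to one on $B_i'$, and with $\|\chi_i\|_{\rho,\alpha}<\infty$.

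Let $R=sR_\eps$. Let $E_i$ be spanned by those exponentials of the Fourier basis of $L_2(B_i')$ whose frequencies lie in $Q_R$. Then $\dim E_i=(\gamma's^d+o(1))\mathcal N(\eps)$. The function $t^\alpha$ is subadditive, so modulation by a frequency in $Q_R$ increases $\|\cdot\|_{\rho,\alpha}$ by a factor of at most $e^{(R/\rho)^\alpha}=\eps^{-s^\alpha}$. The coefficients of $P\in E_i$ have absolute sum at most $CR^{d/2}\|P\|_{L_2(B_i')}$. Therefore
\begin{equation}\label{eq:bern}
\|\chi_iP\|_{\rho,\alpha}\le CR^{d/2}\eps^{-s^\alpha}\|\chi_iP\|_{L_2},\qquad\forall P\in E_i .
\end{equation}

For small $\eps$, there are fewer functionals than $\dim E_1+\dim E_2$. Hence they agree on $f=\chi_1P_1$ and $g=\chi_2P_2$ for some nonzero $(P_1,P_2)\in E_1\times E_2$. Scale this pair so that $\max(\|f\|_{\rho,\alpha},\|g\|_{\rho,\alpha})=1$. Then $f,g\in K$. Their supports are disjoint, so \eqref{eq:bern} gives
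\[
\|f-g\|_{L_2}\ge cR^{-d/2}\eps^{s^\alpha}\ge\eps^{1-\tau}
\]
for $\tau=(1-s^\alpha)/2$ and small $\eps$. If $q<\gamma$, choose $\gamma's^d>q$ and take $P_1=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For $f,g\in K$ we have
\begin{equation}\label{eq:tail}
\|\hat f-\hat g\|_{L_2(\rz^d\setminus Q_R)}\le2e^{-(R/\rho)^\alpha}.
\end{equation}
For $R=\lceil R_\eps\rceil$ the right side is at most $2\eps$, and $\ln R\le C\ln\ln\eps^{-1}$. Theorem~\ref{thm:inf} with $S=\{g\ne0\}$ proves ii). To prove i), apply the same theorem with $2\gamma$ in place of $\gamma$ and with zero as the fixed function. The variable function is $f-g$, and $S=\{f\ne0\}\cup\{g\ne0\}$.

Since $\#\Lambda_\eps=(p+o(1))\mathcal N(\eps)$ almost surely, Lemma~\ref{lem:lower} shows that i) fails for $p<2\gamma$, and that ii) fails for $p<\gamma$ and $f=0$. The same lemma gives $\liminf_{\eps\to0}m_*(\eps)/\mathcal N(\eps)\ge2\gamma$.

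For the reverse inequality, let $2\gamma<p<1$ and $s>1$, and put $\eps'=\eps^{s^\alpha}$. Then $\mathcal N(\eps')=s^d\mathcal N(\eps)$. Fix a realization of $\Lambda$ for which i) and the asymptotic count of samples hold. For small $\eps$, any $f,g\in K$ whose Fourier transforms agree on $\Lambda_{\eps'}$ satisfy $\|f-g\|_{L_2}\le(\eps')^{1-o(1)}\le\eps$. Hence $\limsup_{\eps\to0}m_*(\eps)/\mathcal N(\eps)\le ps^d$. Letting $p\downarrow2\gamma$ and $s\downarrow1$ completes the proof.
\end{proof}

\end{document}
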